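# Variable Games with Rare High Stakes: $b>c$ Suffices for Cooperation under Death–Birth Updating on Every Large Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In existing weak-selection theory, a game that changes for external reasons affects the condition for cooperation only through its average. We show that, beyond weak selection, the variation itself can make cooperation win. We study death–birth updating with a fixed payoff matrix in which mutual defection pays zero. On each edge the matrix is multiplied by a low or a high stake, which changes independently of other edges and of all strategies. For every $k$ we construct a random schedule of stakes that works on every connected network with maximum degree at most $k$ and size at least a fixed power of $k$. If mutual cooperation has a positive payoff, the high stake is large enough and the low stake is small enough, then $m$ cooperators die out with probability exponentially small in $m$. Thus one cooperator takes over with probability bounded away from zero, and one defector with exponentially small probability. For the donation game the condition is $b>c$, and it is necessary. When fitness is exponential and $1<b/c<k/(k-1)$, every constant positive stake gives the opposite outcome. On large rings with exponential fitness and $b/c<3/2$, slowing the schedule sufficiently also favors defection, although the game distribution is unchanged.

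## I. Introduction

Microbes secrete enzymes that feed their competitors, and neighbors lend each other labor at harvest time. Such acts are costly, and evolutionary game theory asks why selection does not remove them. One answer is population structure, which lets cooperators form clusters [1]. Under weak selection and death–birth updating, cooperation is favored on a large $k$-regular network when the benefit-to-cost ratio satisfies $b/c>k$ [2]. Rigorous versions of this rule appear in [3], [4], and the threshold for a general network is given in [5]. The rule is demanding: with ten neighbors, a benefit must exceed ten times its cost.

Real interactions also change over time. Hilbe *et al.* [6] and Su *et al.* [7] showed that game transitions can greatly help cooperation when cooperative play leads to a better game. Pi *et al.* [8] asked what happens when the game on each edge changes for external reasons, with arbitrarily distributed durations, and which such environment is best for cooperation. Their conditions, obtained by pair approximation on regular networks under weak selection, involve only the stationary average of the games. Zhang *et al.* [9] studied external transitions on general networks under weak selection and found it best to remain in the most profitable game. Kargaran *et al.* [10] found that frozen variation of benefits on lattices leaves the weak-selection rule unchanged.

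There is nevertheless evidence that averages are not the whole story. In simulations, cooperation gains from heterogeneous payoff scales [11] and from intermittent interactions [12]. Payoff noise can also alter fixation probabilities and qualitative dynamics [13], [14]. Other positive results act on the network itself. They switch between networks [15], construct special graphs [16], or choose edge weights that bring the threshold close to one [5], [17]. To our knowledge, it has remained unknown whether externally varying games can remove the dependence of the threshold on a network that is given and cannot be altered.

We settle this question for large networks of bounded degree. Only the *stake* of the game varies, so every game ever played has the same benefit-to-cost ratio. Our contributions are the following.

- We construct a schedule of rare high-stakes episodes under which cooperation takes over every large connected network of bounded degree whenever $b>c$. More generally, mutual cooperation need only pay more than the zero payoff of mutual defection. The bounds are uniform in the network and use no pair or diffusion approximation.
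- We show that simple alternation of two games with independent durations suffices when fitness is exponential and $b/c>3/2$, and that no schedule works when $b\le c$.
- We show that the variation causes the effect. For exponential fitness and $b/c$ close to one, stakes shared by all edges favor defection. On rings, so do frozen stakes and a sufficiently slowed copy of the successful schedule.

Section II gives the model and the main theorems. Section III treats environments that cannot support cooperation, and Section IV discusses the results and their limits. The Supplementary Material, which follows the references, contains all proofs.

## II. Evolutionary Dynamics of Games with Variable Stakes

### A. Game Model and Strategy Update

The population occupies a connected simple graph with $N\ge3$ vertices and degrees $d_v\le k$. Each individual cooperates or defects. At time $t$, the endpoints of an edge $e$ play the game

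$$
s_e(t)\begin{pmatrix}R&S\\T&0\end{pmatrix},\tag{1}
$$

where $s_e(t)\ge0$ is the stake. Mutual defection thus has the same value as no interaction. The donation game, with $b,c>0$, has $(R,S,T)=(b-c,-c,b)$. The games of [8] have $(R,S,T)=(1,-Dr,1+Dg)$ with $Dr,Dg\in[-1,1]$.

An individual with accumulated payoff $F$ has fitness $f(F)$. We assume that $f$ is positive, continuous, nondecreasing and unbounded, with $f(0)=1$. Examples are exponential fitness $f(F)=\exp(\omega F)$ with $\omega>0$, and linear fitness cut off at a positive floor.

Each individual dies at rate one, so a unit of time is one generation. Its neighbors fill the vacancy with probabilities proportional to their fitness just before the death. We write $\rho_C$ and $\rho_D$ for the fixation probabilities of a uniformly placed cooperator and defector. Both equal $1/N$ under neutral drift. Stakes are always bounded and *exogenous*: they are generated independently of the initial strategies and of the randomness in the updates.

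An **episode schedule** uses two stakes $0\le\ell<h$ and four timing parameters $\alpha>0$, $\Lambda\ge1$, $\tau>0$ and $p\in[0,1/2]$. Each edge alternates between rests and episodes, with all lengths independent.

1. A *rest* lasts an exponential time of rate $\alpha$ and has stake $\ell$.
2. An *episode* lasts $1+\min\{\zeta,\tau\}$, where $\zeta$ is exponential with mean $\Lambda$. At age $u$, its stake is $h$ if $u\ge1$ and $u-\lfloor u\rfloor\ge p$, and is $\ell$ otherwise.

After its first generation, an episode therefore has high stakes except for a *pause* of length $p$ in each generation. The edges run independent stationary copies of this process.

### B. Evolutionary Dynamics of Cooperation

In the next two theorems, $a$ is an absolute constant.

**Theorem 1.** *For every $k\ge2$ there are positive constants $p,\Lambda,\tau,\alpha_0,\theta$, depending only on $k$, with the following property. Let $R>0$, let $S$ and $T$ be arbitrary, and suppose that $f(hR)\ge k^a$ and $0<\alpha\le\alpha_0$. Let $\ell\ge0$ be sufficiently small in terms of $k,\alpha,h,f,R,S,T$.*

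*Then, on every connected network with maximum degree at most $k$ and $N\ge k^a$, and from every initial state with $m$ cooperators,*

$$
\Pr(\text{cooperators die out})\le\exp(-\theta\alpha m).\tag{2}
$$

*In particular,*

$$
\rho_C\ge1-\exp(-\theta\alpha),\qquad \rho_D\le\exp(-\theta\alpha(N-1)).\tag{3}
$$

*The expected time until one strategy fixes is at most $N/(\theta\alpha)$ generations.*

**Remark 1.** Section I of the Supplementary Material contains the proof. For the donation game, the hypothesis $R>0$ reads $b>c$. The timing depends neither on the game nor on any feature of the network other than its degree bound. Since the mean stake is at most $\ell+\alpha(\tau+1)h$, selection can be arbitrarily weak on average.

The mechanism is an asymmetry between forming and breaking a pair. Two cooperators on a high-stakes edge win almost every vacancy around them. To break the pair, defectors must first capture a neighboring site and then an endpoint, which takes two rare events. A pair can form through a single rare event, in which a cooperator captures its partner's site during a pause. Once formed, the pair exports cooperators for a long time. Two defectors earn nothing and receive no such protection.

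For a wide range of games, the pauses can be omitted.

**Theorem 2.** *Let $R>0$, put $q=\min\{1,f(hS)\}$, and suppose that $q\,f(hR)^2\ge k^a$. There are $\Lambda,\tau,\alpha_0,\theta>0$, depending only on $k$ and $q$, such that the conclusions of Theorem 1 hold with $p=0$. They hold for $0<\alpha\le\alpha_0$, for $\ell$ sufficiently small as before, and on every connected network with maximum degree at most $k$ and $N\ge k^a/q$.*

**Remark 2.** This is proved together with Theorem 1. With $p=0$, each edge alternates between two games with independent durations, which is the switching scheme simulated in [8]. For exponential fitness, the hypothesis holds for all large $h$ whenever $2R+S>0$. This covers donation games with $b/c>3/2$ and the whole range of $Dr$ and $Dg$ in [8]. If fitness has a positive floor, it covers every game with $R>0$.

## III. Game Environments That Cannot Promote Cooperation

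### A. Necessity of $b>c$

**Theorem 3.** *If $R\le0$ and $S\le0\le T$, then $\rho_C\le1/N\le\rho_D$ on every connected network and for every bounded exogenous stake process.*

**Remark 3.** See Section II of the Supplementary Material. Theorems 1 and 3 identify the threshold exactly. On a sufficiently large connected network with a given degree bound, some exogenous variation of the stakes of the donation game yields $\rho_C>\rho_D$ if and only if $b>c$.

### B. Shared, Frozen and Slowly Varying Stakes

We next remove the variation across edges, or the variation over time.

**Theorem 4.** *Consider the donation game with $b>c$, exponential fitness, and stakes in $[\ell,h]$ with $\ell>0$. In cases 1) and 2) there is $\gamma>0$, depending only on $b,c,k,\omega,\ell,h$, such that*

$$
\rho_C\le\gamma^{-1}\exp(-\gamma N),\qquad \rho_D\ge\gamma.\tag{4}
$$

*1) The network has maximum degree at most $k$, we have $b/c<k/(k-1)$, and all edges share the same exogenous stake $s(t)$.*

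*2) The network is a ring, we have $b/c<3/2$, and the stakes are arbitrary but constant in time.*

*Moreover, fix a sufficiently large ring, $b/c<3/2$, and an episode schedule. For all sufficiently large $L$, the slowed schedule $s_e(t/L)$ gives $\rho_C<1/N<\rho_D$.*

**Remark 4.** The proof appears in Section III of the Supplementary Material. For $1<b/c<k/(k-1)$, the low-stakes game, the high-stakes game and their average each make $\rho_C$ exponentially small. Alternating the two games as in Theorem 1 makes $\rho_D$ exponentially small instead. This is a Parrondo effect [18] that holds on all large connected networks with the given degree bound. The last assertion shows that the stationary game distribution does not determine the winner, since slowing a schedule leaves that distribution unchanged.

## IV. Conclusions and Discussions

Under death–birth updating, externally varying stakes can replace the network-dependent threshold for cooperation by $b>c$ on every large connected network of bounded degree. The environment does not observe strategies, rewire links or soften the dilemma. This is consistent with [8], [9], because selection is strong during an episode and their first-order expansions do not apply.

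The results have limits. We have not optimized the constants, and the values of $\alpha_0$, $\theta$ and $\ell$ supplied by the proof are very small. We report no simulations. The zero payoff for mutual defection is a real assumption, since adding a constant to the matrix matters when stakes differ between edges. Some dependence on the degree is also unavoidable. On a star, a lone cooperator on a leaf dies at rate one and, in the donation game, captures the hub at rate at most $1/(N-1)$. Hence $\rho_C\le2/N$ for all stakes.

It remains open how large $\rho_C$ can be made for given $k$ and $b/c$, and whether an analogue holds for birth–death or pairwise-comparison updating.

---

# Supplementary Material

## I. Proof of Theorems 1 and 2

Neutral drift is the voter model [19], in which a protected pair behaves like a temporary zealot [20]. Subsections A–C show that isolated episodes, summed over their locations, benefit cooperators in every mixed state. Subsections D and E pass to the full schedule by correcting the neutral martingale, in the spirit of the perturbed test function method [21]. Subsection F fixes the parameters.

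### A. Notation and Neutral Drift

Write $\eta_v=1$ if $v$ cooperates and $\eta_v=0$ otherwise. Let $\nabla_z\varphi(\eta)$ be the change in $\varphi$ when $z$ changes strategy. Let $\chi_z$ indicate that $z$ has a neighbor of the other strategy. Define

$$
M=\sum_vd_v\eta_v,\qquad \mathcal D=\#\{\text{edges whose endpoints disagree}\}.
$$

Then $\sum_z\chi_z\le2\mathcal D$ and $\mathcal D\le M$. For any stakes, the generator has the form $\sum_z\lambda_z\nabla_z$ with $0\le\lambda_z\le\chi_z$. Fitness is bounded above and away from zero, so one strategy fixes almost surely.

Set

$$
\epsilon=p+\frac{k}{f(hR)},\qquad q=\max\{p,\min\{1,f(hS)\}\},\qquad \delta=\max\Big\{\frac2N,\sqrt{\frac8\Lambda}\Big\},\qquad \nu=\epsilon^2+\delta .
$$

Until Subsection F we assume $R>0$ and

$$
\nu\le\kappa q,\qquad \kappa=k^{-a_0}.\tag{S1}
$$

In particular, $\epsilon\le\sqrt\kappa$ and $\delta\le\kappa q$. The letter $K$ denotes a power of $k$ whose exponent is absolute, independent of $a_0$, and may change between occurrences. We write $X\lesssim Y$ for $X\le KY$. The absolute constant $a_0\ge1$ is chosen so large that the finitely many factors $K\sqrt\kappa$ below are as small as required.

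Let $\mathcal L^0$ be the neutral generator and $\xi_t$ the neutral process started at $\eta$. Let $\mathbf P$ be the transition matrix of simple random walk. It is self-adjoint for $(\varphi,\varphi')=\sum_vd_v\varphi_v\varphi'_v$, and

$$
\mathcal L^0\eta=(\mathbf P-\mathbf I)\eta,\qquad \mathcal L^0M=0,\qquad \mathcal D=(\eta,(\mathbf I-\mathbf P)\eta).
$$

The matrix $\mathbf H=(\mathbf I+\Lambda(\mathbf I-\mathbf P))^{-1}$ is stochastic and self-adjoint. Put $\bar\eta=\mathbf H\eta$ and

$$
Q=(\eta,(\mathbf I-\mathbf H)\eta)=\sum_vd_v(1-\eta_v)\bar\eta_v=\sum_{v,z}d_v\mathbf H_{vz}\eta_v(1-\eta_z).
$$

**Lemma 1.** *We have $\mathbf H_{vz}\le\delta d_z$ and $\mathcal D\le3Q$. Moreover, $E\mathcal D(\xi_t)\le(1+2t)\mathcal D(\eta)$ and $EQ(\xi_1)\le7Q(\eta)$.*

*Proof.* Fix $v$, put $\varphi_z=\mathbf H_{vz}/d_z$, and let $\mu=\max_z\varphi_z$. Reversibility gives $(\mathbf I+\Lambda(\mathbf I-\mathbf P))\varphi=\mathbf 1_v/d_v$. Pairing with $\varphi$ yields

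$$
\Lambda\sum_{\text{edges }\{z,z'\}}(\varphi_z-\varphi_{z'})^2\le\mu .
$$

Since $\sum_z\varphi_z\le1$, fewer than $2/\mu$ vertices have $\varphi_z>\mu/2$. If $\mu>2/N$, a path with at most $2/\mu$ edges therefore joins a maximizer to a vertex with $\varphi_z\le\mu/2$. By Cauchy–Schwarz, the sum over edges is at least $\mu^3/8$. Hence $\mu\le\delta$.

The eigenvalues $x$ of $\mathbf I-\mathbf P$ lie in $[0,2]$, where $\Lambda x/(1+\Lambda x)\ge x/3$. This gives $\mathcal D\le3Q$.

Finally, $E\xi_t=\exp(t(\mathbf P-\mathbf I))\eta$, so

$$
\sum_vd_v\Pr(\xi_t(v)\ne\eta_v)=2(\eta,\eta-E\xi_t)\le2t\mathcal D(\eta).
$$

Changing the strategy at $v$ changes each of $\mathcal D$ and $Q$ by at most $d_v$. The last two bounds follow. ∎

### B. A Single High-Stakes Edge

Fix $e=\{x,y\}$ and give every other edge stake zero. Give $e$ stake zero during the pauses $[i,i+p)$, $i=0,1,\dots$, and stake $h$ otherwise. Let $\eta_t$ be the process started at $\eta$, with generator $\mathcal L_t$. Let $\zeta$ be an independent exponential time with mean $\Lambda$, and write

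$$
\langle\varphi\rangle=\int_0^\infty\exp(-t/\Lambda)\,E\varphi(t,\eta_t)\,dt .
$$

For a function of the state alone, integration by parts gives

$$
\langle\mathcal L_t\varphi\rangle=E\varphi(\eta_\zeta)-\varphi(\eta).\tag{S2}
$$

Let $Z_e$ be the union of the neighborhoods of $x$ and $y$. It contains $x$ and $y$ and has at most $2k$ vertices. Let $1_{CC}$ and $1_{CD}$ indicate that $e$ has two cooperators and exactly one cooperator, respectively. With $n_z$ the number of defecting neighbors of $z$, define

$$
n=1_{CC}\sum_{z\in Z_e}n_z,\qquad j_e=1_{CC}\sum_{z\in Z_e}(1-\eta_z),
$$

$$
Q_e^+=1_{CC}\sum_{v\in e}(1-\bar\eta_v),\qquad Q_e^-=\sum_{v\in e}(1-\eta_v)\bar\eta_v .
$$

**Lemma 2.** *The gain $\Gamma_e(\eta)=EM(\eta_\zeta)-M(\eta)$ satisfies*

$$
\nu\,\Gamma_e(\eta)\ge K^{-1}Q_e^+(\eta)-K\sqrt\kappa\,\big(Q_e^-(\eta)+j_e(\eta)\big).
$$

*Proof.* Put $I=\langle1_{CD}\rangle$, $J=\langle n\rangle$ and $j^0=j_e(\eta)$. The quantities $Q_e^\pm$ are evaluated at the initial state. Let $\epsilon_t=1$ during pauses and $\epsilon_t=k/f(hR)\le1$ otherwise.

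*Step 1: averaging over pauses.* Let $\varphi$ be one of $1_{CD}$, $n$, $j_e$. Each is a sum of indicators prescribing the strategies of at most three vertices. Those vertices all survive a further time $u$ with probability at least $\exp(-3u)$. Hence $\phi(t)=\exp(-t/\Lambda)E\varphi(\eta_t)$ satisfies $\phi(t+u)\ge\exp(-4u)\phi(t)$, and

$$
\int_i^{i+p}\phi\le2\exp(4)\,p\int_{i+1/2}^{i+1}\phi,\qquad \int_{i+1}^{i+1+p}\phi\ge\exp(-8)\,p\int_i^{i+1}\phi .
$$

Summing over $i$ gives

$$
\langle\epsilon_t\varphi\rangle\lesssim\epsilon\langle\varphi\rangle,\qquad p\langle\varphi\rangle\lesssim\langle1_{\rm pause}\,\varphi\rangle.\tag{S3}
$$

*Step 2: linear observables.* Let $\psi_z$ be the probability that a vacancy at $z$ is filled by a cooperator, minus its neutral value. It vanishes if $z\notin Z_e$ or if both endpoints of $e$ defect. If both cooperate, every $z\in Z_e$ has a cooperating neighbor whose fitness outside pauses is $f(hR)$. In that case

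$$
(1-\epsilon_t)\,n_z/d_z\le\psi_z\le n_z/d_z.\tag{S4}
$$

Therefore $\mathcal L_tM=\sum_zd_z\psi_z\ge(1-\epsilon_t)n-2k^21_{CD}$. By (S2) and (S3),

$$
\Gamma_e\ge J/2-2k^2I.\tag{S5}
$$

Next, the definition of $\mathbf H$ gives $\mathcal L^0\bar\eta_v=(\bar\eta_v-\eta_v)/\Lambda$. Apply (S2) to $\bar\eta_v$ and use $\langle\varphi\rangle/\Lambda=E\varphi(\eta_\zeta)$. The result is $E\eta_\zeta(v)-\bar\eta_v=\langle\sum_z\mathbf H_{vz}\psi_z\rangle$. Lemma 1 and (S4) then give

$$
|E\eta_\zeta(v)-\bar\eta_v|\le\delta(J+2k^2I).\tag{S6}
$$

*Step 3: forming and breaking the pair.* Let $\Theta_+$ and $\Theta_-$ be the expected numbers of entries into and exits from $\{1_{CC}=1\}$ before time $\zeta$. Then

$$
\Theta_+-\Theta_-=E1_{CC}(\eta_\zeta)-1_{CC}(\eta).\tag{S7}
$$

If $e$ has exactly one defector, that defector is replaced by a cooperator at rate at least $\min\{1,f(hS)\}/k$ at all times, and at least $1/k$ during pauses. If $e$ has two cooperators, (S4) shows that the pair breaks at rate at most $2\epsilon_tj_e$. By (S3),

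$$
qI\lesssim\Theta_+,\qquad \Theta_-\lesssim\epsilon\langle j_e\rangle.\tag{S8}
$$

Forming the pair increases $j_e$ by at most $2k$, and breaking it does not increase $j_e$. While the pair is present, (S4) shows that a cooperator $z\in Z_e$ turns into a defector at rate at most $\epsilon_tn_z$. It also shows that a defector in $Z_e$ turns into a cooperator at rate at least $1/k$. Applying (S2) to $j_e\ge0$, we find

$$
\langle j_e\rangle/k\le j^0+2k\Theta_++\langle\epsilon_tn\rangle .
$$

Hence $\Theta_-\lesssim\epsilon j^0+\epsilon\Theta_++\epsilon^2J$.

Put $U=(1-1_{CC}(\eta))\,E1_{CC}(\eta_\zeta)$. By (S7), $\Theta_+\le\Theta_-+U$. Since $K\epsilon$ is small, we conclude that

$$
\Theta_-\lesssim\epsilon j^0+\epsilon U+\epsilon^2J,\qquad qI\lesssim U+\epsilon j^0+\epsilon^2J.\tag{S9}
$$

*Step 4: combining the estimates.* If $U\ne0$, some endpoint $v$ initially defects, and $U\le E\eta_\zeta(v)$. So (S6) gives $U\le Q_e^-+K\delta(I+J)$. We insert this into (S9) and absorb $K\delta I$ using $\delta\le\kappa q$:

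$$
qI\lesssim Q_e^-+\epsilon j^0+\nu J.\tag{S10}
$$

Suppose that both endpoints initially cooperate. Then $U=Q_e^-=0$, and (S7) gives $1-E\eta_\zeta(v)\le\Theta_-$ for $v\in e$. From (S6), (S9), (S10) and $\delta\le q$ we get

$$
Q_e^+\lesssim\epsilon j^0+\nu J.\tag{S11}
$$

For all other initial states $Q_e^+=0$, so (S11) always holds.

Finally, (S5), (S10) and $\nu\le\kappa q$ give $\Gamma_e\ge J/4-(K/q)(Q_e^-+\epsilon j^0)$. Multiplying by $\nu$ and using (S11) and $\epsilon\le\sqrt\kappa$ proves the lemma. ∎

### C. Summing over Edges

Let $g_e(\eta)$ be the expected increase of $M$ during one complete episode on $e$, started from $\eta$, when $\ell=0$ and all other edges have stake zero.

**Lemma 3.** *There is $\tau$, depending only on $k$ and $\Lambda$, such that $\sum_eg_e(\eta)\ge\mathcal D(\eta)$ for every state $\eta$.*

*Proof.* We have $\sum_eQ_e^-=Q$ and $\sum_ej_e\le k\mathcal D\le3kQ$. With $Q^+=\sum_eQ_e^+$, Lemma 2 gives

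$$
\nu\sum_e\Gamma_e\ge K^{-1}Q^+-K\sqrt\kappa\,Q.\tag{S12}
$$

First take $\tau=\infty$. An episode begins with one neutral generation, so its gain is $g_e^\infty(\eta)=E\Gamma_e(\xi_1)$. Note that

$$
Q^+(\xi)=\sum_v\sum_{y\sim v}\sum_z\mathbf H_{vz}\,\xi(v)\xi(y)(1-\xi(z)).
$$

Suppose that $\eta_v=1$, $\eta_z=0$, $y\sim v$ and $y\ne z$. With probability at least $\exp(-3)/k$, neither $v$ nor $z$ dies during $[0,1]$, while $y$ dies exactly once and copies $v$. The omitted triples with $y=z$ have total weight at most $\delta k\mathcal D(\eta)$ by Lemma 1. Therefore

$$
EQ^+(\xi_1)\ge\frac{\exp(-3)}k\big(Q(\eta)-\delta k\mathcal D(\eta)\big)\ge K^{-1}Q(\eta).
$$

Evaluate (S12) at $\xi_1$, take expectations and use Lemma 1. For large $a_0$ we obtain

$$
\sum_eg_e^\infty\ge\frac{Q}{K\nu}\ge2\mathcal D .
$$

It remains to truncate. The drift of $M$ in the single-edge process is at most $2k^2$ in absolute value. Let $\sigma_e$ be the first time at which $\chi_z=1$ for some $z\in Z_e$. Before $\sigma_e$, the drift vanishes and all rates are neutral. Thus $\sigma_e$ has the same law as under neutral drift, and

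$$
|g_e-g_e^\infty|\le2k^2\int_\tau^\infty\exp(-t/\Lambda)\Pr(\sigma_e\le1+t)\,dt .
$$

By Lemma 1, the neutral process makes at most $2(t+t^2)\mathcal D(\eta)$ strategy changes in expectation by time $t$. Each change affects $\chi_z$ for at most $k+1$ vertices, and each vertex belongs to at most $k^2$ sets $Z_e$. Hence $\sum_e\Pr(\sigma_e\le t)\lesssim(1+t)^2\mathcal D(\eta)$. For $\tau$ large in terms of $k$ and $\Lambda$, it follows that $\sum_e|g_e-g_e^\infty|\le\mathcal D$. ∎

### D. Simultaneous Episodes

We now treat the full schedule, with $\tau$ from Lemma 3 and $\alpha\le1$. In this subsection and the next, $C$ denotes constants depending only on $k$ and $\tau$.

Reveal the length of each episode when it begins. Let $\mathcal A$ be the set of edges currently in an episode, and let $r_e\le\tau+1$ be the remaining time of $e\in\mathcal A$. The strategies, ages and remaining times form a Markov process. Write $\partial$ for differentiation along the deterministic motion of the ages and remaining times.

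We use three generators for the strategies:

- $\mathcal L$, with the true stakes and rates $\lambda_z$;
- $\mathcal L'$, with $\ell$ replaced by zero and rates $\lambda'_z$;
- $\mathcal L^e$, in which all stakes outside $e$ are also set to zero, with rates $\lambda_z^e$.

The neutral rates are $\lambda_z^0$. The stake on $e$ affects the rate at $z$ only if $z\in Z_e$.

*Local disagreement.* Put $w(e,z)=(2k)^{-\operatorname{dist}(e,z)}$ and define $w(e,e')$ likewise, measuring distances from the nearest endpoints. The sum of $w$ over either argument is at most $C$. Let

$$
W_e=\sum_zw(e,z)\chi_z .
$$

Then

$$
W_e\le C,\qquad \sum_eW_e\le C\mathcal D,\qquad w(e,e')W_e\le2kW_{e'},\qquad |\nabla_zW_e|\le B\,w(e,z),\tag{S13}
$$

where $B=2k(k+1)$. The third bound follows from the triangle inequality. Since rates are at most $\chi_z$, the last bound shows that each of our generators $\tilde{\mathcal L}$ satisfies

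$$
|\tilde{\mathcal L}W_e|\le BW_e.\tag{S14}
$$

*Remaining gain.* For $e\in\mathcal A$, let $V_e$ be the expected increase of $M$ over the remainder of the episode when the strategies evolve by $\mathcal L^e$. It vanishes at the end of the episode, and its mean at the start is $g_e$. The backward equation reads

$$
(\partial+\mathcal L^e)(M+V_e)=0.\tag{S15}
$$

We claim that

$$
|V_e|\le CW_e,\qquad |\nabla_zV_e|\le C\,w(e,z)^2.\tag{S16}
$$

Indeed, $V_e=\int_0^{r_e}E[\mathcal L^eM(\eta_t)]\,dt$ and $|\mathcal L^eM|\le CW_e$. The first bound follows from (S14) and Gronwall's inequality.

For the second, couple two copies that initially differ only at $z$, using the same death times and the same uniform variables to choose parents. A discrepancy can arise at $v$ only if there is already one within distance two of $v$. Hence the expected sum of $w(e,v)^2$ over discrepancies $v$ is at most $\exp(Ct)\,w(e,z)^2$. Since $\mathcal L^eM$ is bounded and depends only on vertices within distance two of $e$, the second bound follows.

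*Interference.* Define

$$
X=\sum_{e\in\mathcal A}W_e,\qquad Y=\sum_{e\ne e'\in\mathcal A}w(e,e')^2W_e\le CX,
$$

where the second sum is over ordered pairs. By (S15),

$$
\begin{aligned}
(\partial+\mathcal L')\Big(M+\sum_{e\in\mathcal A}V_e\Big)={}&\sum_z\Big[\lambda_z'-\lambda_z^0-\sum_{e\in\mathcal A}(\lambda_z^e-\lambda_z^0)\Big]\nabla_zM\\
&+\sum_{e\in\mathcal A}\sum_z(\lambda_z'-\lambda_z^e)\nabla_zV_e .
\end{aligned}
$$

The bracket is at most $C\chi_z$ in absolute value. It vanishes unless $z\in Z_e\cap Z_{e'}$ for two distinct edges of $\mathcal A$, which are then within distance two of each other. So the first sum is at least $-CY$.

A term of the second sum vanishes unless $z\in Z_{e'}$ for some $e'\in\mathcal A\setminus\{e\}$. By (S16), its absolute value is then at most $C\,w(e,e')^2w(e',z)\chi_z$. Thus, for some $\beta_2=\beta_2(k,\tau)$,

$$
(\partial+\mathcal L')\Big(M+\sum_{e\in\mathcal A}V_e\Big)\ge-\beta_2Y.\tag{S17}
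$$

*The corrected function.* Let $A(r)=(\exp(Br)-1)/B$, so that $A(0)=0$ and $A'-BA=1$. For $\beta_1\in(0,1]$ to be chosen, set

$$
\Phi=M+\sum_{e\in\mathcal A}V_e-\beta_1\sum_{e\in\mathcal A}A(r_e)W_e-\beta_2\sum_{e\ne e'\in\mathcal A}A(\min\{r_e,r_{e'}\})\,w(e,e')^2W_e .
$$

This function does not jump when an episode ends. By (S13) and (S16),

$$
|\Phi-M|\le CX,\qquad |\nabla_z\Phi|\le C.\tag{S18}
$$

**Lemma 4.** *There are $\beta_1,\alpha_0>0$, depending only on $k$ and $\tau$, such that the following holds for $\alpha\le\alpha_0$ and for $\ell$ sufficiently small, uniformly in the network. The drift of $\Phi$ is at least $\alpha\mathcal D/4$. Its jumps have size at most $C$, and the rate-weighted sum of its squared jumps is at most $C\mathcal D$.*

*Proof.* By (S14), $(\partial+\mathcal L')(-A(r)W_e)\ge W_e$ whenever $r\ge0$ decreases at unit speed. Together with (S17), this gives

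$$
(\partial+\mathcal L')\Phi\ge-\beta_2Y+\beta_1X+\beta_2Y=\beta_1X .
$$

A resting edge $e$ begins an episode at rate $\alpha$. The resulting jump of $\Phi$ has mean at least

$$
g_e-C\beta_1W_e-C\sum_{e'\in\mathcal A}w(e,e')^2(W_e+W_{e'}).
$$

By (S13) and (S16), its absolute value is at most $CW_e$. We sum the means over resting edges, using Lemma 3, the bound $|g_e|\le CW_e$, and (S13). The total is at least $\mathcal D-C\beta_1\mathcal D-CX$. Fix $\beta_1$ so that this is at least $\mathcal D/2-CX$.

Restoring the low stakes changes each payoff by at most $k\ell\max\{|R|,|S|,|T|\}$. All payoffs lie in a compact interval that does not depend on the network, and $\log f$ is uniformly continuous there. Hence $|\lambda_z-\lambda_z'|\le\iota(\ell)\chi_z$, where $\iota(\ell)\to0$ as $\ell\to0$, uniformly in the network. By (S18), $|(\mathcal L-\mathcal L')\Phi|\le C\iota(\ell)\mathcal D$.

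The total drift is therefore at least

$$
(\beta_1-C\alpha)X+\big(\alpha/2-C\iota(\ell)\big)\mathcal D .
$$

This is at least $\alpha\mathcal D/4$ once $\alpha_0$, and then $\ell$, are small enough.

Strategy changes occur at total rate at most $2\mathcal D$ and cause jumps of size at most $C$. New episodes contribute at most $C\sum_eW_e^2\le C\mathcal D$ to the squared jumps. ∎

### E. Fixation Probability

We use the inequality

$$
\exp(-x)\le1-x+x^2\qquad(|x|\le1).\tag{S19}
$$

Let $\vartheta=2\theta\alpha$, with $\theta>0$ sufficiently small in terms of $k$ and $\tau$. By Lemma 4 and (S19), the drift of $\exp(-\vartheta\Phi)$ is at most

$$
\exp(-\vartheta\Phi)\,\big(-\vartheta\alpha/4+C\vartheta^2\big)\mathcal D\le0 .
$$

So $\exp(-\vartheta\Phi)$ is a bounded supermartingale. In the all-defector state, $\Phi=0$ for every environment. Optional stopping and (S18) give

$$
\Pr(\text{cooperators die out})\le\exp(-\vartheta M(\eta))\,E\exp(C\vartheta X),
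$$

where $X$ is evaluated at time zero.

In the stationary environment, edges belong to $\mathcal A$ independently, each with probability at most $\alpha(\tau+1)$. By (S13),

$$
E\exp(C\vartheta X)\le\prod_e(1+C\alpha\vartheta W_e)\le\exp(C\alpha\vartheta\mathcal D(\eta)).
$$

Since $\mathcal D\le M$, decreasing $\alpha_0$ makes this at most $\exp(\vartheta M(\eta)/2)$. As $M(\eta)\ge m$, we obtain (2). The cases $m=1$ and $m=N-1$ give (3).

Before fixation, $\mathcal D\ge1$, so $\Phi$ has drift at least $\alpha/4$. Since $|\Phi|\le CN$, the expected time to fixation is at most $CN/\alpha$. Decreasing $\theta$ gives the stated time bound.

### F. Choice of Parameters

It remains to verify (S1). Take $a=2a_0+5$.

For Theorem 1, set $p=\kappa/8$, $\delta_0=\kappa p/2$ and $\Lambda=8/\delta_0^2$. The hypotheses imply $f(hR)\ge k/p$ and $N\ge2/\delta_0$. Hence $\epsilon\le2p$ and $\delta=\delta_0$, so

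$$
\nu\le4p^2+\kappa p/2=\kappa p\le\kappa q .
$$

The parameters $p$ and $\Lambda$, and therefore $\tau$, $\alpha_0$ and $\theta$, depend only on $k$.

For Theorem 2, set $p=0$, $\delta_0=\kappa q/2$ and $\Lambda=8/\delta_0^2$. The hypotheses imply $\epsilon^2\le k^{2-a}q\le\kappa q/2$ and $N\ge2/\delta_0$. Again $\nu\le\kappa q$, and the constants depend only on $k$ and $q$. ∎

## II. Proof of Theorem 3

Every cooperator has a nonpositive payoff and every defector has a nonnegative payoff. Each vacancy is therefore filled by a cooperator with at most the neutral probability, so $M$ is a supermartingale. By optional stopping, a cooperator at $v$ fixes with probability at most $d_v/\sum_zd_z$. A defector at $v$ fixes with at least that probability. Averaging over $v$ completes the proof. ∎

## III. Proof of Theorem 4

We absorb $\omega$ into the stakes.

### A. Shared Stakes

Condition on the path $s(t)$ and put $\mu=kc-(k-1)b>0$.

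If a defector dies, its cooperating neighbors have payoff at most $s[(k-1)(b-c)-c]=-s\mu$, and its defecting neighbors have payoff at least zero. If a cooperator dies, its cooperating neighbors have payoff at most $sk(b-c)=s(b-\mu)$, and its defecting neighbors have payoff at least $sb$. In every contest, each defector is thus fitter than each cooperator by a factor of at least $\exp(\ell\mu)$.

Let $\bar M=\sum_vd_v(1-\eta_v)$ and $\chi=\sum_z\chi_z$. Let $m_2$ count the vertices that have neighbors of both strategies. The fitness comparison gives

$$
\mathcal L\bar M\ge\gamma_1m_2,\qquad \gamma_1=(1-\exp(-\ell\mu))/k .
$$

Each of the other $\chi-m_2$ vertices with $\chi_z=1$ disagrees with all its neighbors. It changes strategy at rate one and thereby reduces $\mathcal D$. Hence $\mathcal L\mathcal D\le km_2-(\chi-m_2)$.

With $\beta=\gamma_1/(k+1)$, the function $\Psi=\bar M-\beta\mathcal D$ therefore has drift at least $\beta\chi$. Its jumps have size at most $2k$ and total rate at most $\chi$. By (S19), $\exp(-\vartheta\Psi)$ is a supermartingale for $\vartheta=\beta/(4k^2)$.

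Since $\mathcal D\le\bar M$, we have $\bar M/2\le\Psi\le\bar M$. Optional stopping shows that $m$ defectors die out with probability at most $\exp(-\vartheta m/2)$. This gives (4).

### B. Frozen Stakes on a Ring

Starting from one mutant, each strategy always occupies an arc. While both arcs have length at least three, the two boundaries move as independent nearest-neighbor walks.

Let $s_j$ be the stake on $\{j,j+1\}$, extended periodically, and put $R=b-c$. Consider a boundary with cooperators on the left and the last cooperator at $j$. It advances and retreats at rates

$$
\lambda_j^+=\frac1{1+\exp(cs_j-Rs_{j-1})},\qquad \lambda_j^-=\frac1{1+\exp(R(s_{j-2}+s_{j-1})-bs_j)} .
$$

Put $z_j=R(s_{j-2}+s_{j-1})-cs_j$. Since $b>c$,

$$
\exp(z_j)/\lambda_j^+=\exp(z_j)+\exp(Rs_{j-2})\ge1/\lambda_j^- .
$$

Thus $\lambda_j^+/\lambda_j^-\le\exp(z_j)$. The product of these ratios over any $n$ consecutive sites is at most $C_1\exp(-\gamma_2n)$, where $C_1=\exp(3Rh)$ and $\gamma_2=(3c-2b)\ell>0$.

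Choose positive numbers $x_j$ with $\lambda_j^+x_j=\lambda_j^-x_{j-1}$, and let $\sigma(j)=\sum_{i<j}x_i$. This function is finite, positive and harmonic for the walk. Termwise comparison gives $\sigma(j)\le C_1\exp(-\gamma_2n)\,\sigma(j+n)$. By optional stopping,

$$
\Pr(\text{the walk ever advances a net distance }n)\le C_1\exp(-\gamma_2n).\tag{S20}
$$

Reflection gives the same bound for the other boundary.

In every mixed state, the next change shortens either specified arc with probability at least some $\gamma_3>0$ independent of $N$. Bounded values of $N$ can therefore be handled by decreasing $\gamma$, and we assume that $N$ is large.

Start from one cooperator. Whenever its arc has length two, it disappears before reaching length three with probability at least $\gamma_3^2$. The expected number of passages from length two to length three is thus at most $\gamma_3^{-2}$. After such a passage, reaching length $N-2$ before returning to length two requires one boundary to advance by at least $(N-5)/2$. By (S20),

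$$
\rho_C\le2C_1\gamma_3^{-2}\exp(-\gamma_2(N-5)/2).
$$

Start instead from one defector, and choose $n_0$ with $2C_1\exp(-\gamma_2n_0)\le1/2$. The defector arc reaches length $2n_0+3$ with probability at least $\gamma_3^{2n_0+2}$. With probability at least $1/2$, neither boundary walk then ever advances by $n_0$ in the cooperators' favor, and the cooperator arc shrinks to length two. It disappears with probability at least $\gamma_3^2$. Hence $\rho_D\ge\gamma_3^{2n_0+4}/2$, which proves (4).

### C. The Slowed Schedule

Fix the ring. As $L\to\infty$, the probability that any stake $s_e(t/L)$ changes before a given time tends to zero. Each of the finitely many frozen processes fixes almost surely. The fixation probabilities therefore converge to their frozen values, averaged over the stationary stakes. These averages satisfy (4). If $N$ is so large that $\gamma^{-1}\exp(-\gamma N)<1/N<\gamma$, then $\rho_C<1/N<\rho_D$ for all sufficiently large $L$. ∎
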